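# Smooth Vector-Valued Function Classes See Only the Integer Part of a Fractal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Muandet bounded the entropy of smooth Hilbert-valued functions whose derivatives lie in a set $B$ of finite fractal dimension $\tau$. We ask whether the fractional part of $\tau$ contributes, and show that at high smoothness it does not. The infinitely smooth class has at most $\lfloor\tau\rfloor+o(1)$ times the entropy of the scalar class, where $\tau$ is the upper box-counting dimension. The same holds for $m$ derivatives as $m\to\infty$, with the Assouad dimension. Both bounds are attained for every $\tau$. In finite dimensions, $\lfloor\tau\rfloor$ can be replaced by the dimension of the largest flat discs that $B$ nearly contains. The proofs combine submodularity of Shannon entropy with the multilinear Kakeya inequality. We deduce sharp constants for sequential prediction.

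## 1 Introduction

Metric entropy is the usual means by which empirical process theory turns the geometry of a function class into statistical guarantees. For outputs in a Hilbert space, Park and Muandet (2022) introduced the class $\mathcal G^m_B$ of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,m$ all lie in a set $B$. They bounded its entropy by $K\delta^{-d/m}$ when $B$ has finite Assouad dimension, and by $K\delta^{-d/m}\log(1/\delta)$ when it has finite box-counting dimension. Their constants grow linearly with the dimension, and they point out that they do not exploit its fractal character.

Can a set of dimension $1.9$ then carry $1.9$ times the entropy of an interval? Counting Taylor coefficients suggests so, and this is correct if the constraint is imposed at one point only (Example 3.7). We show that imposing it everywhere reduces the factor to $1$ at high smoothness.

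Entropy estimates for smooth and analytic classes go back to Kolmogorov and Tikhomirov (1959). Recent work includes Allard and Bölcskei (2024), Finski (2026) and, for Hilbert-valued maps, Hoang, Wang and Zech (2026). These concern classes defined by norm bounds, where our question does not arise. We claim no novelty for the scalar asymptotics used below.

The closest results are geometric. Zahl (2023), proving a conjecture of Oberlin by multilinear Kakeya, showed that a family of lines of Hausdorff dimension $2(k-1)+\beta$, with $k$ an integer and $0\le\beta\le1$, has a union of dimension at least $k+\beta$. Wolff (1997) and Gan, Guo and Wang (2024) proved theorems on circles and restricted projections that are related to our case $k=0$. Here we need vector-valued curves of unbounded degree, and a bound at every small scale.

### 1.1 Mathematical Preliminaries & Notations

**Function Classes.** Let $\mathcal Y$ be a separable real Hilbert space, $\mathcal X=[0,1]^d$, and $B\subset\mathcal Y$ bounded. For upper bounds we may take $B$ closed. The class $\mathcal G^m_B$ consists of the $m$-times differentiable $g:\mathcal X\to\mathcal Y$ with $D^pg(x)\in B$ for all $x$ and $|p|\le m$. Put $\mathcal G_B^\infty=\bigcap_m\mathcal G_B^m$. We write $N(\delta,\cdot)$ for covering numbers and $H=\log N$, using the uniform norm for functions. Throughout,
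$$L=\log(1/\delta),\qquad \Psi(\delta)=\frac{L^{d+1}}{(d+1)!\,(\log L)^d},\qquad \Psi_m(\delta)=\frac{m}{d\,\pi^d}\,\delta^{-d/m}.$$

**Dimensions.** The upper box-counting dimension is $\tau_{\rm box}(B)=\limsup_{\delta\to0}H(\delta,B)/L$. The set $B$ is *homogeneous* with exponent $\sigma$ if its intersection with any ball of radius $\varrho$ is covered by $C(\varrho/\varrho')^\sigma$ balls of radius $\varrho'<\varrho$. The Assouad dimension $\tau_{\rm asd}(B)$ is the infimum of such $\sigma$.

The *flat dimension* $\tau_{\rm flat}(B)$ is the largest $j$ such that, for every $\epsilon>0$, some $j$-dimensional Euclidean disc of some radius $\varrho>0$ lies within $\epsilon\varrho$ of $B$. This is akin to the arithmetic patches of Fraser and Yu (2018). Clearly $\tau_{\rm flat}\le\lfloor\tau_{\rm asd}\rfloor$.

**Rounding and Shannon Entropy.** We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. For $y$ in a homogeneous set $B$, or in a dilate of it, $[y]_\ell$ is a nearest point in a fixed maximal $e^{-\ell}$-separated subset of that set.

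We say that $V$ *determines $Z$ to within $\varrho$* if values of $Z$ compatible with the same value of $V$ are at most $\varrho$ apart. If $V$ determines $Z$ to within $e^{u-\ell}$, with $u\ge0$, then it leaves at most $e^{C_B(1+u)}$ values for $[Z]_\ell$. Hence
$$\mathsf H([Z]_\ell\mid V)\le C_B(1+u).\tag{D}$$
When bounding the entropy of a variable with $e^{O(S)}$ values, we may ignore an event of probability $o(1)$ at a cost of $o(S)$.

## 2 Line Segments in Fractal Sets

The integer part enters through the following two lemmas. They say that segments through a typical point of a thin set have slopes near a $k$-dimensional affine plane, or *$k$-plane*. Their proofs, in Appendix A, follow the broad–narrow method of Bourgain and Guth (2011) and the idea behind the decomposability bundle of Alberti and Marchese (2016), respectively.

**Lemma 2.1.** Let $0\le\sigma<k+1$. There is $c=c(k,\sigma)\in(0,1)$ such that the following holds for each fixed $q>k$ as $\rho\to0$. Let $\nu$ be a finitely supported probability on pairs $(a,b)\in\mathbb R^q\times\mathbb R^q$ with $\|b\|\le\rho^{-o(1)}$. Let $(a,b,\theta)$ have law at most $\rho^{-o(1)}\,\nu\otimes{\rm Leb}_{[0,1]}$. Suppose that $a+\theta b\in W_\theta$, where $N(\rho,W_\theta)\le\rho^{-\sigma-o(1)}$. Then, with probability $1-o(1)$, $b$ is within $\rho^c$ of a $k$-plane that depends only on the grid cube of side $\rho$ containing $(\theta,a+\theta b)$.

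**Lemma 2.2.** Let $B\subset\mathbb R^q$ have $\tau_{\rm flat}(B)\le k\le q$. For every $\epsilon>0$ there is $\varrho>0$ with the following property. Let $(a,b)\in[0,1]^{2q}$ be random, and let $\theta$ be independent and uniform on $[0,1]$. Suppose that, for each fixed $\theta$, the support of $a+\theta b$ is within $\varrho$ of a translated dilate of $B$, and that $\|Z-a-\theta b\|\le\varrho$. Then, with probability at least $1-\epsilon$, $b$ is within $\epsilon$ of a $k$-plane depending only on $(\theta,Z)$.

## 3 Entropy of Classes of Highly Smooth Vector-Valued Functions

We give three upper bounds and a matching lower bound. Proofs are in Section 3.2.

**Theorem 3.1.** If $\tau_{\rm box}(B)<\infty$, then
$$\limsup_{\delta\to0}\frac{H(\delta,\mathcal G_B^\infty)}{\Psi(\delta)}\le\lfloor\tau_{\rm box}(B)\rfloor .$$

**Theorem 3.2.** If $B$ is homogeneous, then
$$\limsup_{m\to\infty}\ \limsup_{\delta\to0}\frac{H(\delta,\mathcal G_B^m)}{\Psi_m(\delta)}\le\lfloor\tau_{\rm asd}(B)\rfloor .$$

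For comparison, Park and Muandet's proof gives a coefficient of $\delta^{-d/m}$ that grows like $m^d$ and is affine in the homogeneity exponent.

**Theorem 3.3.** If $\dim\mathcal Y<\infty$, both bounds hold with $\tau_{\rm flat}(B)$ on the right.

**Proposition 3.4.** Suppose that $B$ contains a cube $\{\sum_{i\le k}t_iv_i:0\le t_i\le c\}$, with $v_i$ orthonormal and $c>0$. Then the lower limits of both ratios are at least $k$.

In particular, $\Psi$ and $\Psi_m$ are the asymptotic entropies of the scalar classes.

### 3.1 Examples

**Example 3.5.** Given $\tau\ge0$, let $B=[0,1]^{\lfloor\tau\rfloor}\times C$, where $C\ni0$ is a self-similar Cantor set of dimension $\tau-\lfloor\tau\rfloor$, or a point. Both dimensions of $B$ equal $\tau$, and Theorems 3.1 and 3.2 are equalities.

**Example 3.6.** For $q\ge2$ and $v\ge3$, let $B\subset[0,1]^q$ consist of the points with base-$v$ expansions in which, at each position, at most one coordinate has the digit $1$. The case $q=v=3$ is the Menger sponge. The dimension of $B$ tends to $q$ as $v\to\infty$.

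Every two-dimensional disc projects onto a set containing a comparable disc in some coordinate plane, and there the projection of $B$ misses a comparable square. So $\tau_{\rm flat}(B)=1$. As $B$ contains an edge at the origin, $H(\delta,\mathcal G_B^\infty)\sim\Psi(\delta)$. Thus a connected set of dimension almost $q$ can carry the entropy of a single output.

**Example 3.7.** Suppose $H(\delta,B)\sim\tau L$, and consider all series $\sum_pb_px^p/p!$ with $b_p\in B$. The coefficient count in the proof of Proposition 3.4 gives entropy $(\tau+o(1))\Psi(\delta)$. The fractional part therefore survives a constraint imposed only at the origin.

### 3.2 Proofs of the Main Results

All three theorems follow from one estimate for random curves. Its proof encodes entropies at many scales in a submodular Lipschitz function, a device related to the branching functions of Cohen, Pohoata and Zakharov (2025).

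**Proposition 3.8.** Fix a homogeneous set $B$, an integer $k\ge0$, $0\le\sigma<k+1$ and $A\ge0$. There is a constant $C_0$, and for each integer $r\ge2$ an integer $R\ge r$, with the following property.

For each $S$ in a sequence tending to infinity, let $f:[0,1]\to\mathcal Y$ be an $(R+1)$-times differentiable random curve on a finite probability space. Assume each $f^{(i)}$ takes values in a non-random dilate of $B$. Let $\mathcal F_0,\dots,\mathcal F_{r-1}$ be successively finer partitions, with $\mathcal F_s$ determining $f,\dots,f^{(R+1)}$ uniformly to within $e^{-sS/r+o(S)}$. Assume one of the following:

- (a) for each $x$ and $\ell\ge0$, the values of $f(x)$ on each cell of $\mathcal F_0$ are covered by $e^{\sigma\ell+AS}$ balls of radius $e^{-\ell}$;
- (b) $\dim\mathcal Y<\infty$ and $\tau_{\rm flat}(B)=k$.

Then, for an independent uniform $x\in[0,1]$,
$$\sum_{s=0}^{r-1}\mathsf H\Big(\big([f^{(i)}(x)]_{(s+1)S/r}\big)_{0\le i<r-s}\ \Big|\ \mathcal F_s,x\Big)\le\Big(\frac{kr}2+C_0+o(1)\Big)S.\tag{1}$$

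We call the tuple in the $s$-th term a *row* of width $r-s$. Since the sequence is arbitrary, the $o(1)$ is uniform over data satisfying the hypotheses uniformly. The essential point is that $C_0$ does not depend on $r$.

*Proof.* Put $M=(k+2+A)/(k+1-\sigma)$, $R=\lceil r(M+1)\rceil$ and $C_0=C_BM$. For a *profile* $P=(\ell_0,\dots,\ell_R)\in\mathbb R^{R+1}$, write
$$J_P=\big([f^{(i)}(x)]_{\ell_iS}\big)_{i\le R},\qquad P(\ell,t)=(\ell-it)_{i\le R}.$$
Condition on a cell of $\mathcal F_0$. By (D), $(\mathcal F_s,x)$ leaves entropy $o(S)$ in the earlier rows, and $J_{P(1,1/r)}$ leaves entropy $O(1)$ in all the rows. By the chain rule, it suffices to bound $\mathsf H(J_{P(1,1/r)}\mid x)$ by the right side of (1). We pass to a subsequence realising the upper limit of this entropy divided by $S$, and to further subsequences as needed.

**Step 1: a limiting entropy function.** In case (a) we first condition on an event. Let $Z$ range over $J_{P(1,1/r)}$ and the pairs $([f(x)]_{\ell S},[f(x)]_{\ell'S})$ with rational $\ell\le\ell'$. Given $x$, each takes $e^{O(S)}$ values. So each variable $\iota(Z)=-S^{-1}\log\mathbb P(Z\mid x)$ is uniformly integrable in $S$, and we may assume that they converge jointly in law.

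Choose a point in the support of the limit whose $J_{P(1,1/r)}$-coordinate is at least its mean. Shrinking neighbourhoods of this point slowly gives events $\mathcal E$, with $\mathbb P(\mathcal E)\ge1/S$, on which each $\iota(Z)$ converges uniformly to a constant. Under $\mathbb P(\cdot\mid\mathcal E)$, the difference $S\,\mathbb E\iota(Z)-\mathsf H(Z\mid x)$ is a conditional relative entropy lying in $[0,\log S]$. Hence $\mathsf H(Z\mid x)/S$ tends to the same constant. In particular, conditioning does not decrease the limit we wish to bound.

From now on entropies refer to the conditioned law. In case (b), let $\mathcal E$ be the whole space. We have $\mathsf I(f;x)\le\log S$. Also, for any discrete $V$,
$$\mathbb P(\mathcal E\mid V)\ge S^{-2}\quad\text{with conditioned probability at least }1-1/S.\tag{2}$$

By (D) and a diagonal argument, we may assume that
$$h(P)=\lim\mathsf H(J_P\mid x)/S$$
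exists for all $P$. It is Lipschitz and non-decreasing, vanishes at $0$, and depends only on the positive parts of the $\ell_i$. Submodularity of Shannon entropy and (D) give
$$h(P\vee P')+h(P\wedge P')\le h(P)+h(P').\tag{3}$$
Put $\phi(\ell)=h(\ell,0,\dots,0)$, so that $\phi(M)\le C_0$.

In case (a), comparing the probability of a pair with that of its first entry shows the following. On $\mathcal E$, for rational $\ell\le\ell'$,
$$(x,[f(x)]_{\ell S})\text{ leaves at most }e^{(\phi(\ell')-\phi(\ell)+o(1))S}\text{ values for }[f(x)]_{\ell'S}.\tag{4}$$
Moreover $\phi(M)\le\sigma M+A<(k+1)(M-1)$. So $G=\{\ell\in(1,M):\phi'(\ell)<k+1\}$ has positive measure. In case (b), put $G=(1,M)$.

**Step 2: reduction to segments.** Set $\ell_{R+1}=0$, and call $\ell_j-\ell_{j+1}$, for $0\le j\le R$, the *drops* of $P$. For $i<R$, let $\Omega_i$ be the open set of profiles whose $i$-th drop $t$ is positive and strictly the largest. Fix $P\in\Omega_i$, and $\beta>0$ such that all other drops are at most $t-\beta$. Put $\rho=e^{-\beta S}$.

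Divide $[0,1]$ into $\lceil e^{tS}\rceil$ equal intervals. Let $I$ be the one containing $x$, and write $x=x_I+\theta|I|$, where $x_I$ is its left endpoint. Let $\mathcal C$ consist of $I$ and $([f^{(j)}(x_I)]_{\ell_jS})_{j\le R}$.

No drop exceeds $t$. So by Taylor's theorem, two curves whose $j$-th derivatives agree to within $e^{-\ell_jS+o(S)}$ for all $j$ at one point of $I$ agree to this accuracy throughout $I$. Given $x$, each of $\mathcal C$ and $J_P$ thus leaves entropy $o(S)$ in the other. Hence, for $P'\ge P$,
$$\mathsf H(J_{P'}\mid\mathcal C,x)=(h(P')-h(P)+o(1))S.\tag{5}$$

Choose a curve $f_{\mathcal C}$ for each value of $\mathcal C$, and put
$$u=e^{\ell_iS}(f-f_{\mathcal C})^{(i)},\qquad a=u(x_I),\qquad b=|I|u'(x_I).$$
Then $\|a\|,\|b\|\le2$. Since $\ell_{i+2}\ge\ell_i-2t+\beta$,
$$\|u(x)-a-\theta b\|+\big\||I|u'(x)-b\big\|\le\rho^{1-o(1)}.\tag{6}$$
Round $a$ and $b$ to accuracy $\rho$. This preserves (6), and by homogeneity they now take $\rho^{-O(1)}$ values given $\mathcal C$.

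**Step 3: $\partial_{i+1}h\le\partial_ih$ almost everywhere on $\Omega_i$.** Let $x'=x_I+\theta'|I|$ be a conditionally independent copy of $x$ given $(f,I)$. Then $\mathsf I(f;x,x'\mid I)\le2\log S$. By (2), $|\theta-\theta'|\ge S^{-3}$ with probability $1-o(1)$.

On that event, (6) recovers $(a,b)$ to within $\rho^{1-o(1)}$ from $u(x)$ and $u(x')$ known to accuracy $\rho$. Since $(f,x')$ and $(f,x)$ have the same law,
$$\mathsf H(a,b\mid\mathcal C)\le\mathsf H(a,b\mid\mathcal C,x,x')+o(S)\le2\,\mathsf H\big([f^{(i)}(x)]_{(\ell_i+\beta)S}\mid\mathcal C,x\big)+o(S).$$
Writing $\mathbf e_j$ for the coordinate vectors, (5) and (6) give
$$h(P+\beta\mathbf e_i+\beta\mathbf e_{i+1})-h(P)\le2\big(h(P+\beta\mathbf e_i)-h(P)\big).$$
Let $\beta\to0$ at a point of differentiability of $h$.

**Step 4: $\partial_1h\le k$ almost everywhere on $\Omega_0\cap\{\ell_0\in G\}$.** We find $c>0$ such that, for all small $\beta$,
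$$h(P+\beta\mathbf e_0+c\beta\mathbf e_1)-h(P+\beta\mathbf e_0)\le kc\beta.\tag{7}$$
Put $V=(\mathcal C,x,[f(x)]_{(\ell_0+\beta)S})$. By (5) and (6), it suffices to show that $b$, at accuracy $\rho^c$, has entropy at most $(kc+o(1))\log(1/\rho)$ given $V$.

In case (a), choose $\phi'(\ell_0)<\sigma'<k+1$, and take $c=c(k,\sigma')$ from Lemma 2.1. Condition on $\mathcal C$, discarding values that violate (2). The law of $(a,b,\theta)$ is then at most $S^2\nu\otimes{\rm Leb}$, where $\nu$ is the law of $(a,b)$ given $\mathcal C$ before conditioning on $\mathcal E$. Apply (4) with rationals just outside $[\ell_0,\ell_0+\beta]$. For small $\beta$ and each $\theta$, the possible values of $a+\theta b$ fall into at most $\rho^{-\sigma'}$ sets of diameter $\rho^{1-o(1)}$.

Fix $\epsilon\in(0,c)$. Let $\Gamma$ be a standard Gaussian linear map from the span of the values of $a$ and $b$ into $\mathbb R^q$, with $q$ large depending on $\epsilon$. By union bounds, we can choose $\Gamma$ so that:

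- its norm is at most $\log(1/\rho)$ on the span of any four of these values;
- it shrinks no difference of two values by a factor smaller than $\rho^\epsilon$. Each failure of this has probability $O(\rho^{\epsilon q})$.

Lemma 2.1 applies to $(\Gamma a,\Gamma b,\theta)$, and $V$ leaves $\rho^{-o(1)}$ choices for the grid cube. So, outside probability $o(1)$, $V$ confines $\Gamma b$ to $\rho^{-kc-o(1)}$ sets of diameter $\rho^c$. It therefore confines $b$ to as many sets of diameter $\rho^{c-\epsilon}$. Use (D) and let $\epsilon\to0$ to obtain (7).

In case (b), take $c=1/2$, write $q=\dim\mathcal Y$, and let $1/\epsilon$ be a large integer. Let $U_j$ be the pair of grid cubes of side $\epsilon^j$ containing $a$ and $b$. For $j\ge0$ with $\epsilon^j\ge\rho^{1/2}$, condition on $(\mathcal C,U_j)$ and rescale the cubes to unit size. For large $S$, Lemma 2.2 applies by (6). Since $V$ and $b$ determine $a$ to within $\rho^{1-o(1)}$,
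$$\mathsf H(U_{j+1}\mid U_j,V)\le(k+q\epsilon)\log(1/\epsilon)+C_q.$$
Sum over $j$ and let $\epsilon\to0$ to obtain (7).

**Step 5: passage to profiles with equal drops.** The sets $\Omega_i$ are disjoint, so Steps 3 and 4 cannot yet be chained. Submodularity lets us carry them to the common boundary.

Let $\mathcal R=[1,M]\times[1/r,M^2]$. Let $h^\gamma$ be a mollification of $h$ by a non-negative kernel supported in $[-\gamma/10,\gamma/10]^{R+1}$. By (3), $\partial_i\partial_jh^\gamma\le0$ for $i\ne j$. So for any fixed $z$, evaluating at $P(\ell,t)+z$,
$$\sum_{i,j}(i-j)^2\,|\partial_i\partial_jh^\gamma|=-2\frac{\partial}{\partial\ell}\sum_ii^2\partial_ih^\gamma-2\frac{\partial}{\partial t}\sum_ii\,\partial_ih^\gamma.\tag{8}$$
The first derivatives are bounded. Integrating (8) therefore bounds every mixed second derivative in $L^1(\mathcal R)$, uniformly in $z$ and $\gamma$.

Fix $i<R$. Put $w_j=j-i$ for $j\le i$, and $w_j=j-i-1$ for $j>i$. For small $\gamma$, the profile $P(\ell,t)+\gamma w$ has $i$-th drop $t$, a negative last drop, and all other drops equal to $t-\gamma$. The mollifier centred there is thus supported in $\Omega_i$.

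Because $w_i=w_{i+1}=0$, the changes in $\partial_ih^\gamma$ and $\partial_{i+1}h^\gamma$ along $w$ involve only mixed derivatives. By (8), moving from $P(\ell,t)+\gamma w$ to $P(\ell,t)$ changes each by $O(\gamma)$ in $L^1(\mathcal R)$.

Let $d_i$ be weak-$*$ limits of $\partial_ih^\gamma(P(\ell,t))$ along a common sequence $\gamma\to0$. Mollifications of $1_G$ converge in $L^1$, so Steps 3 and 4 give, almost everywhere,
$$d_0\ge d_1\ge\dots\ge d_R\ge0,\qquad d_1\le k\ \text{ if }\ell\in G,\qquad d_i=0\ \text{ if }it>\ell.$$
The Lipschitz function $F(\ell,t)=h(P(\ell,t))$ satisfies $\partial_\ell F=\sum d_i$ and $\partial_tF=-\sum id_i$.

**Step 6: conclusion.** The $d_i$ decrease and vanish for $i>\ell/t$, so $\sum id_i\le\frac{\ell}{2t}\sum d_i$. Thus $\ell\,\partial_\ell F+2t\,\partial_tF\ge0$ almost everywhere. By Fubini's theorem and continuity, $\ell\mapsto F(\ell,\ell^2/r)$ is non-decreasing.

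For almost every $\ell\in G$, integration in $t$ gives
$$F(\ell,t)\le F(\ell,M^2)+k\sum_{i\ge1}(\ell-it)_+\le\phi(\ell)+\frac{k\ell^2}{2t}.$$
For one such $\ell$, we get $F(1,1/r)\le F(\ell,\ell^2/r)\le C_0+kr/2$. ∎

In the next two proofs, $g$ is uniform on a maximal $\delta$-separated subset of the class. We fix $\epsilon\in(0,1/5)$ and $r\ge2$, and put $\eta=S/r$ and $\lambda_j=j\eta$. We construct successively finer partitions $\mathcal F_j$ and write $E_j=\mathsf H(\mathcal F_{j+1}\mid\mathcal F_j)$.

**Proof of Theorem 3.1.** Let $k=\lfloor\tau_{\rm box}\rfloor$ and $\tau_{\rm box}<\sigma<k+1$. By Lemma B.1, we may assume that $B\subset\mathbb R^q$, at the price of reducing the separation to $c\delta^{1+\epsilon}$.

Put $S=\epsilon L$ and $\omega=L/\log L$. Members of $\mathcal G_B^\infty$ equal their Taylor series. So a difference $u$ of two members satisfies
$$\sup_p\omega^{-|p|}\|D^pu(y)\|\le e^{d\omega}\sup_p\omega^{-|p|}\|D^pu(x)\|\qquad(x,y\in\mathcal X),\tag{9}$$
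and $e^{d\omega}=e^{o(L)}$.

For $j\in\mathbb Z$, let $\mathcal F_j$ be generated by $[D^pg(0)]_{\lambda_{j'}-|p|\log\omega}$ for all $p$ and $j'\le j$. It is trivial for $j<0$ when $L$ is large. At a level $\lambda\le2L$, the rounding can be non-trivial only if $|p|\log\omega\le\lambda+O(1)$. The number of these *active* indices is
$$n(\lambda)=\frac{\lambda_+^d}{d!\,(\log L)^d}+o(\Psi/L).$$
Choose $J$ with $(1+2\epsilon)L\le\lambda_J\le(1+3\epsilon)L$. By (9), $\mathcal F_J$ identifies $g$.

Fix $-r\le j<J$, and let $x$ be independent and uniform on $\mathcal X$. For each $p$ active at level $\lambda_j+S$, consider the curve
$$f_p(x_1)=e^{\lambda_j}\omega^{-|p|}D^pg(x_1,x_2,\dots,x_d).$$
Given $x_2,\dots,x_d$, it satisfies the hypotheses of Proposition 3.8 with the partitions $\mathcal F_{j+s}$, by (9). Condition (a) holds with $A=1+2\sigma/\epsilon$, which does not depend on $r$.

Let $w=r-s$, and take the rows of width $w$ of those $f_p$ with $p_1$ in one residue class modulo $w$. They cover all active indices except some with $p_1<w$, whose total entropy is $o(\Psi)$. By (9) and (D), these rows therefore leave entropy $o(\Psi)$ in $\mathcal F_{j+s+1}$. Sum over the $w$ residue classes and over $s$, and use (1):
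$$\sum_{s<r}(r-s)E_{j+s}\le n(\lambda_j+S)\Big(\frac{kr}2+C_0\Big)S+o(\Psi).$$
Now sum over the $O(r/\epsilon)$ values of $j$. Each $E_j$ with $-1\le j<J$ receives weight $r(r+1)/2$, so
$$\mathsf H(g)\le\Big(k+\frac{2C_0}r\Big)\eta\sum_jn(\lambda_j+S)+o(\Psi)\le\Big(k+\frac{2C_0}r+o(1)\Big)(1+5\epsilon)^{d+1}\Psi.$$
Let $\delta\to0$, then $r\to\infty$, then $\epsilon\to0$. ∎

**Proof of Theorem 3.2.** Let $k=\lfloor\tau_{\rm asd}\rfloor$ and $\tau_{\rm asd}<\sigma<k+1$. Dilating $B$ changes the inner upper limit by a factor tending to $1$ as $m\to\infty$, so assume ${\rm diam}\,B\le1$. Put $S=\epsilon m$ and $\omega_j=e^{\lambda_j/m}$. Take $T=T(m)\ge1$ and the lattices $\Lambda_w$ from Lemma B.2.

Let $\mathcal B_j$ be a partition that determines $g$ to within $e^{-\lambda_{j+1}}$ on the boundary layer of width $5T/\omega_j$. Rounding Taylor polynomials on a net of this layer gives one of log-cardinality $O_m(\omega_j^{d-1}(1+\lambda_j))$. This is at most $\omega_j^d$ for $j\ge j_*(m)$.

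Let $\mathcal F_0$ be trivial. Generate $\mathcal F_{j+1}$ from $\mathcal F_j$, $\mathcal B_j$ and the values $[g(z)]_{\lambda_{j+1}+C_1}$ at $z\in\mathcal X\cap\omega_j^{-1}\Lambda_1$. Here $C_1$ is large and independent of $m$. Lemma B.2, applied to translates of $e^{\lambda_j}(g-\tilde g)(\cdot/\omega_j)$, shows inductively that $\mathcal F_j$ determines $g$ to within $e^{-\lambda_j}$ when $m$ is large.

Fix $j\ge j_*(m)$, enlarging $j_*$ if necessary. Let $\mathcal X'$ be a concentric subcube whose side is a multiple of $1/\omega_j$, at distance between $T/\omega_j$ and $(T+1)/\omega_j$ from the boundary. Divide it into segments of length $1/\omega_j$ parallel to the first axis. On the segment starting at $z$, put
$$f(x)=e^{\lambda_j}g(z_1+x/\omega_j,z_2,\dots,z_d).$$
By Lemma B.2 and homogeneity, Proposition 3.8(a) applies with $A=1$ and the partitions $\mathcal F_{j+s}$.

Let $w=r-s$, and take the rows of width $w$ at the points of $\mathcal X'$ in a uniformly translated copy of $\omega_{j+s}^{-1}\Lambda_w$. This lattice has density at most $e^{4d\epsilon}\omega_j^d/(w\pi^d)$. By Lemma B.2, the rows, $\mathcal F_{j+s}$ and $\mathcal B_{j+s}$ determine $g$ to within $Ce^{-\lambda_{j+s+1}}$. By (D), they leave entropy $O(\omega_j^d)$ in $\mathcal F_{j+s+1}$, with a constant independent of $m$. Averaging over the translation and using (1) gives
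$$\sum_{s<r}(r-s)E_{j+s}\le\frac{e^{4d\epsilon}\omega_j^d}{\pi^d}\Big(\frac{kr}2+C_0+o(1)\Big)S,$$
where $o(1)\to0$ as $m\to\infty$, uniformly in $j\ge j_*(m)$.

For $J=\lceil L/\eta\rceil+1$, the partition $\mathcal F_J$ identifies $g$, and $\eta\sum_{j<J}\omega_j^d\le(m/d)e^{d\epsilon}\delta^{-d/m}$. Summing over $j$ as before,
$$\mathsf H(g)\le\Big(k+\frac{2C_0}r+o(1)\Big)e^{5d\epsilon}\Psi_m(\delta)+O_m(1).$$
Let $\delta\to0$, $m\to\infty$, $r\to\infty$ and $\epsilon\to0$, in that order. ∎

**Proof of Theorem 3.3.** Repeat both proofs with $k=\tau_{\rm flat}(B)$, omitting Lemma B.1 and using case (b) of Proposition 3.8. ∎

**Proof of Proposition 3.4.** If $u_1,\dots,u_k\in\mathcal G^m_{[-1,1]}$, with $m\le\infty$, then
$$\frac{c}{1+e^d}\sum_i\big(e^{x_1+\dots+x_d}+u_i(x)\big)v_i\in\mathcal G_B^m.$$
So it suffices to treat $B=[-1,1]$ and $k=1$.

For $m=\infty$, take $u=\sum_{|p|\le K}b_px^p/p!$ with $K=\lfloor L/\log L\rfloor$ and $|b_p|\le e^{-d}$. The coefficients of a polynomial $u$ of degree $K$ are at most $C_d^K\|u\|_\infty$. Letting $b_p$ range over a grid of mesh $3C_d^Kp!\,\delta$ thus gives a $3\delta$-separated family. Its log-cardinality is at least
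$$\sum_{|p|\le K}(L-|p|\log L-O(K))_+\sim\Psi(\delta).$$

For finite large $m$, put $\omega_j=e^{j\epsilon}$. The real $1$-periodic trigonometric polynomials with angular frequencies in $[-\omega_j,\omega_j]^d$ form a space of dimension $D_j\sim(\omega_j/\pi)^d$. By Bernstein's inequality, its ball of radius $\omega_j^{-m}$ lies in $\mathcal G^m_{[-1,1]}$. By volume, this ball contains $(e^{\epsilon m}/4)^{D_j}$ points that are $4\omega_{j+1}^{-m}$-separated.

Choose one such point for each $J-Q\le j<J$ and average them. Looking at the first index where two choices differ shows that the averages are $\omega_J^{-m}/Q$-separated. Take the largest $J$ for which this exceeds $2\delta$. Then
$$H\big(\delta,\mathcal G^m_{[-1,1]}\big)\ge(\epsilon m-\log4)\sum_{j=J-Q}^{J-1}D_j.$$
Let $\delta\to0$, $m\to\infty$, $Q\to\infty$ and $\epsilon\to0$. ∎

## 4 Applications to Statistical Learning Theory

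Leading constants in the entropy govern sequential prediction under logarithmic loss (Haussler and Opper, 1997). Let $Y_i=g(X_i)+\xi_i$, with independent uniform $X_i\in\mathcal X$ and independent standard Gaussian white noises $\xi_i$ on $\mathcal Y$. Write $P_g^n$ for the law of $n$ observations. The minimax cumulative risk is
$$\mathfrak R_n=\inf_Q\sup_{g\in\mathcal G_B^\infty}{\rm KL}(P_g^n\,\|\,Q).$$

**Corollary 4.1.** Let $k=\lfloor\tau_{\rm box}(B)\rfloor<\infty$, or let $\dim\mathcal Y<\infty$ and $k=\tau_{\rm flat}(B)$. Then
$$\mathfrak R_n\le(k+o(1))\frac{(\log n)^{d+1}}{2^{d+1}(d+1)!\,(\log\log n)^d}.$$
Equality holds if $B$ contains a $k$-dimensional cube as in Proposition 3.4.

*Proof.* A uniform mixture over an $n^{-1/2}$-net gives $\mathfrak R_n\le H(n^{-1/2},\mathcal G_B^\infty)+1/2$.

For the converse, put the uniform prior on the family from Proposition 3.4 with $\delta=n^{-1/2+\epsilon}$. Differences of its members are polynomials of degree at most $L$, so it is $\delta L^{-O(1)}$-separated in $L^2$. The Hellinger affinities between the laws $P_g^n$ are then at most $e^{-n^\epsilon}$, while the family has only $e^{O(L^{d+1})}$ members. Maximum likelihood therefore identifies $g$ with probability $1-o(1)$. By Fano's inequality, the mutual information is at least $(k-o(1))\Psi(\delta)$, and it is a lower bound for $\mathfrak R_n$. Let $\epsilon\to0$. ∎

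## 5 Discussion & Future Directions

At high smoothness, a fractal constraint of dimension $\tau$ leaves at most $\lfloor\tau\rfloor$ effective outputs. Our results give the worst case for each $\tau$, and exact asymptotics for sets such as those in Examples 3.5 and 3.6. They do not give the leading constant for every $B$, or for a fixed finite $m$. The compactness arguments also give no rate of convergence. It would be interesting to know whether Theorem 3.3 extends to all homogeneous subsets of a Hilbert space.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** Identify $(a,b)$ with the segment $\{(\theta,a+\theta b):0\le\theta\le1\}$. For a grid cube $Q$, let $\mu(Q)$ be the $\nu$-measure of the segments meeting it, and let $\nu_Q$ be $\nu$ conditioned on meeting it. Let $V(Q)$ be the mean norm of the wedge product of the unit directions of $k+2$ independent samples from $\nu_Q$. The endpoint multilinear Kakeya theorem (Guth, 2010; Carbery and Valdimarsson, 2013), applied to tubes of width $C_q\rho$ with weights $\nu$, states that
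$$\sum_Q\big(\mu(Q)^{k+2}V(Q)\big)^{1/(k+1)}\le C_q.\tag{10}$$
We have $\sum_Q\mu(Q)\le\rho^{-1-o(1)}$. The probability that the random point lies in $Q$ and $(a,b)\in\mathcal U$ is at most $\rho^{1-o(1)}\mu(Q)\nu_Q(\mathcal U)$.

Put $\zeta=(k+1-\sigma)/3$ and $c=\zeta/(2k+3)$. We distinguish three kinds of cube.

1. *Cubes with $\mu(Q)<\rho^{\sigma+\zeta}$.* Each set $\{\theta\}\times W_\theta$ meets at most $\rho^{-\sigma-o(1)}$ cubes. Integrating in $\theta$, these cubes have total probability at most $\rho^{\zeta-o(1)}$.
2. *Other cubes with $V(Q)\ge\rho^\zeta$.* Here $\mu(Q)V(Q)\ge\rho^{k+1-\zeta}$. By (10), their total probability is at most $\rho^{\zeta/(k+1)-o(1)}$.
3. *The remaining cubes.* For each, some $k$-plane $\Pi_Q$ satisfies $\nu_Q({\rm dist}(b,\Pi_Q)>\rho^c)\le\rho^c$. Otherwise, with probability at least $\rho^{c(k+1)}$, each sampled slope after the first would be more than $\rho^c$ from the affine span of its predecessors. That would give $V(Q)\ge\rho^{2c(k+1)+o(1)}>\rho^\zeta$.

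The exceptions in the third case have total probability at most $\rho^{c-o(1)}$. ∎

**Proof of Lemma 2.2.** Suppose the lemma fails along a sequence $\varrho\to0$, and pass to a weak limit of $(a,b)$. For each $\theta$, the support $W_\theta$ of the limiting $a+\theta b$ has flat dimension at most $k$. Indeed, any disc close to $W_\theta$ is eventually close to the approximating copies of $B$.

Let $\mu$ be the law of $z=(\theta,a+\theta b)$. For each ball $U$ with rational centre and radius, put $w_U(z)=\mathbb E[1_U(b)(1,b)\mid z]$. Integration along segments gives ${\rm div}(w_U\mu)=0$ on $0<\theta<1$.

Almost every $z_0=(\theta_0,y_0)$ is a Lebesgue point of all the $w_U$. It also admits a tangent measure, that is, a non-zero weak limit of normalised blow-ups of $\mu$ at $z_0$ (Preiss, 1987). Passing to the limit in the divergence equation shows that this measure is invariant under translation along every $w_U(z_0)$.

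The span of these vectors contains $(1,b)$ for every $b$ in the support of the conditional law given $z_0$. If that support lies in no $k$-plane, the support of the tangent measure contains a $(k+1)$-plane inside $\{\theta=0\}$. Sliding the approximating points along their segments to time $\theta_0$ then gives $\tau_{\rm flat}(W_{\theta_0})>k$, a contradiction.

So $b$ lies almost surely in a $k$-plane depending measurably on $z$. Approximate this dependence by one that is constant on each of finitely many cubes with $\mu$-null boundaries. We may arrange that $b$ is at distance less than $\epsilon$ from its plane with probability greater than $1-\epsilon$. By weak convergence, the same planes eventually work for $(\theta,Z)$ along the sequence, a contradiction. ∎

## Appendix B. Projection and Sampling

The first lemma is a Gaussian variant of the embedding theorem of Hunt and Kaloshin (1999).

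**Lemma B.1.** Let $B$ be compact with $\tau_{\rm box}(B)<\infty$, and let $0<\epsilon<1$. There are $q$, $c>0$ and $\Gamma:B\to\mathbb R^q$ such that $\tau_{\rm box}(\Gamma B)\le\tau_{\rm box}(B)$, $\|\Gamma y-\Gamma y'\|\ge c\|y-y'\|^{1+\epsilon}$, and $\Gamma\circ g\in\mathcal G^\infty_{\Gamma B}$ for every $g\in\mathcal G_B^\infty$.

*Proof.* Put $\Gamma y=\sum_j\langle y,v_j\rangle\xi_j$, where $(v_j)$ is an orthonormal basis and the $\xi_j$ are independent standard Gaussians in $\mathbb R^q$. By Dudley's entropy bound, this process has modulus of continuity $O(\varrho\sqrt{\log(1/\varrho)})$ on $B$, which gives the dimension bound. By the Itô–Nisio theorem, the series almost surely converges uniformly on $B$. Hence $D^p(\Gamma\circ g)=\Gamma\circ D^pg$.

For dyadic $\varrho$, take a $\varrho^2$-net of size $O(\varrho^{-2\sigma})$, where $\sigma>\tau_{\rm box}(B)$. The probability that two net points at distance at least $\varrho/2$ have images within $2\varrho^{1+\epsilon}$ is $O(\varrho^{\epsilon q-4\sigma})$. For $q>4\sigma/\epsilon$, Borel–Cantelli and the modulus of continuity give the lower bound. ∎

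Write $\Lambda_w=\pi e^{-3\epsilon}(w\mathbb Z\times\mathbb Z^{d-1})$.

**Lemma B.2.** Given $\epsilon>0$ and $R$, there is $C$ such that for every $m>R+1$ there is $T(m)$ with the following property. Let $u:[-T,T]^d\to\mathcal Y$ satisfy $\|u\|\le1$ and $\|\partial_j^mu\|\le1$ for all $j$. Then $\|\partial_1^iu(0)\|\le C$ for $i\le R+1$. Moreover, for $1\le w\le R$ and every translate $\Lambda$ of $\Lambda_w$,
$$\|u(0)\|\le C\max_{z\in\Lambda\cap[-T,T]^d,\ i<w}\|\partial_1^iu(z)\|+Ce^{-\epsilon m}.$$

*Proof.* Taking inner products and treating one variable at a time, we may assume that $u$ is scalar and $d=1$. For fixed $m$, Arzelà–Ascoli reduces the claim, after doubling $C$, to functions on $\mathbb R$ with $|u|\le1$ and $u^{(m-1)}$ $1$-Lipschitz. Kolmogorov's inequality then bounds all intermediate derivatives by $\pi/2$.

Fix a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-e^\epsilon,e^\epsilon]$ and vanishes outside $[-e^{2\epsilon},e^{2\epsilon}]$. The Bohr–Favard inequality states that $\|v\|_\infty\le\frac\pi2\lambda^{-j}\|v^{(j)}\|_\infty$ for bounded $v$ with no spectrum in $(-\lambda,\lambda)$. It gives $\|(u-\psi*u)^{(i)}\|_\infty\le Ce^{-\epsilon m}$ for $i\le R$.

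It remains to see that a bounded function of exponential type at most $e^{2\epsilon}$ has supremum at most $C$ times the supremum of its derivatives of orders less than $w$ on $\Lambda$. Otherwise, translation and a normal-family argument produce a non-zero such function whose zeros have density at least $e^{3\epsilon}/\pi$, counted with multiplicity. This contradicts Jensen's formula. ∎
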